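# What are the Statistical Limits of RL with Linear Function Approximation and Limited Adaptivity?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose the $Q$-function of every policy is linear in $d$ given features. Wang, Foster and Kakade showed that offline reinforcement learning can then require a number of samples exponential in the horizon $H$, although polynomially many adaptively chosen samples suffice.

This work determines the sample complexity everywhere between these two extremes. If transitions are collected in $K$ rounds, the minimax sample complexity of both policy evaluation and policy optimization, at inverse-polynomial accuracy, is
$$\binom{d+H-1}{H}^{\Theta(1/K)}$$
up to polynomial factors. Thus $\widetilde\Theta(\min\{d,H\})$ rounds are necessary and sufficient for sample-efficient learning. The upper bound comes from an algorithm that simulates exponentially many more rollouts than it samples. For every symmetric feature set, we also show that offline data permit sample-efficient learning if and only if they cover the features in the moment of order $2H$, and that $K$ rounds reduce the best offline sample complexity to its $O(1/K)$-th power.

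## 1 Introduction

In linear regression, a well-chosen fixed design is essentially as good as an adaptive one. In reinforcement learning (RL) it is not. Wang, Foster and Kakade (2020), henceforth WFK, considered MDPs in which the $Q$-function of every policy is linear in known features. They proved that evaluating a policy from offline data can require $\Omega((d/2)^H)$ samples, even when the feature covariance is perfectly conditioned. They also pointed out that policy iteration with fresh rollouts needs only polynomially many samples under the same assumption.

Geometric error amplification is therefore a consequence of how the data are collected. The two results, however, concern opposite extremes. An offline dataset is chosen once. Policy iteration by backward induction waits for the outcome of earlier queries about $H^2$ times. When each round of data collection is a separate experiment, the relevant regime lies in between.

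<p align="center"><b>How fast do the statistical limits of offline RL recede as the number of rounds of data collection grows?</b></p>

**Our Contributions.** We answer this question for all dimensions, horizons and numbers of rounds. In one round, the agent submits a list of state-action pairs and receives a reward and a next state for each. Throughout,
$$B=\binom{d+H-1}{H}$$
is the dimension of the space of homogeneous polynomials of degree $H$ in the features.

**Theorem 1.1 (Informal).** *Suppose the $Q$-function of every policy is linear in $d\ge4$ features, and let $\varepsilon\le 1/(10\sqrt d)$. The minimax number $n^*$ of samples needed to evaluate a policy, or to find an $\varepsilon$-optimal policy, in $K$ rounds satisfies*
$$\frac{B^{1/(8K)}}{50\sqrt{H+1}}\;\le\; n^*\;\le\; \mathrm{poly}(d,H,1/\varepsilon)\cdot B^{6/K}.$$

The formal statements are in Sections 4 and 5. Several consequences deserve mention.

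- The number of rounds necessary and sufficient for polynomial sample complexity is $\Theta(\log B/\log(dH))$. This is $\min\{d,H\}$ up to a logarithmic factor, and it is $\Theta(d/\log d)$ when $d=H$.
- The leading constant in the exponent is exact at both ends. Take $\varepsilon=1/(10\sqrt d)$ and hold the other two parameters fixed. Then $n^*=d^{H/K+O(1)}$ as $d\to\infty$, and $n^*=H^{d/(2K)+O(1)}$ as $H\to\infty$, where $O(1)$ is bounded by an absolute constant.
- Optimization needs no more rounds than evaluation. In particular, $d$ rounds suffice for any horizon, even if that is far too few to generate one complete trajectory.

The $K$-th root is not only a worst-case phenomenon. To show this, we characterize which offline data distributions suffice under realizability.

**Theorem 1.2 (Informal).** *Let the features range over a symmetric set $X$, and let the offline data have feature distribution $\mu$. The offline sample complexity is polynomially equivalent to*
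$$M(\mu)=\sup_{\theta\neq0}\ \frac{\max_{x\in X}(\theta^\top x)^{2H}}{\mathbb E_{x\sim\mu}(\theta^\top x)^{2H}}.$$
*Moreover, if some $\mu$ has offline sample complexity $n_0$, then $\mathrm{poly}(d,H,1/\varepsilon)\cdot n_0^{O(1/K)}$ samples suffice in $K$ rounds.*

The eigenvalue condition of WFK is a coverage condition of order two, which is the correct order for $H=1$. At horizon $H$ the correct order is $2H$.

The main new tool is a way to run rollouts without sampling them. After querying a random subset of a large family of feature vectors, we can infer a valid transition for almost every other member of the family. Each inferred successor lies in the symmetric convex hull of the features, so inferred transitions can be chained without amplifying errors. We retry the few failures while the other rollouts keep moving. As a result, roughly $N$ queried locations per round simulate $N^{K/2}$ rollouts of length $K/2$. Our claims concern sample complexity: this algorithm is not computationally efficient in general.

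## 2 Related Work

**Hardness Results.** The lower bound of WFK was adapted to discounted problems by Amortila et al. (2020). Zanette (2021) showed that discounted offline RL remains exponentially hard even for the best data distribution. Foster et al. (2022) proved hardness under concentrability. These results concern a single round. If only the optimal $Q$-function is linear, optimization is exponentially hard even with unlimited adaptivity (Weisz et al., 2021).

**Limited Adaptivity.** The closest work is that of Johnson et al. (2024), who introduced the multi-batch model used here. They proved that $\Omega(\log\log d)$ batches are necessary in discounted problems with noiseless feedback. Their proof, like ours, confines the unknown parameter to a shrinking sequence of subspaces. We work in the finite-horizon, noisy setting of WFK, where we obtain a nearly linear bound on the number of rounds, the full tradeoff with the sample size, and a matching algorithm. Work on low-switching exploration, such as Wang et al. (2021), counts deployments of entire policies and assumes a linear MDP, in which geometric amplification does not arise.

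**Existing Algorithms and Analysis.** With unlimited adaptivity, rollout methods are sample-efficient under our assumption (Du et al., 2020; Lattimore et al., 2020). Truncating rollouts after $K$ steps evaluates a policy with $d^{O(H/K)}$ samples, which is exponential in $H/K$ even for fixed $d$. Perdomo et al. (2023), Amortila et al. (2026) and Li and Jiang (2026) analyze offline estimators through quantities that depend on the transitions. Our coefficient $M(\mu)$ depends only on the features and the data distribution. Tkachuk et al. (2024), Zheng (2026) and Zhao and Qin (2026) obtain polynomial bounds from complete trajectories under occupancy coverage. Our reduction from optimization to evaluation uses a device from Zhao and Qin (2026), related to the skipping construction of Weisz et al. (2023): an estimated advantage is shrunk until it is exactly the gain of some policy.

**Error Amplification and Other Tools.** Controlling amplification by the $\ell_1$ norm of interpolation weights goes back to Gordon (1995) and Zanette et al. (2019). We choose interpolation points with the tensor-power method of Barvinok (2003). Our inference lemma combines barycentric spanners (Awerbuch and Kleinberg, 2004) with sample compression (Floyd and Warmuth, 1995), in the spirit of Clarkson (1995) and Kane et al. (2017). Revealing one layer of a random instance per round is an idea of Nemirovski (1994). The coefficient $M(\mu)$ is the largest $\ell_{2H}$ sensitivity in the sense of Langberg and Schulman (2010).

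## 3 The $K$-Round Learning Problem

**Episodic Reinforcement Learning.** An MDP has disjoint state sets $\mathcal S_1,\dots,\mathcal S_H$, a finite action set $\mathcal A$, a known initial state $s_1$, and random rewards in $[-1,1]$. State sets may be infinite, and all maps are assumed measurable. For a policy $\pi:\mathcal S\to\Delta(\mathcal A)$, we write $Q_h^\pi$ and $V_h^\pi$ for its value functions. We set $V^\pi=V_1^\pi(s_1)$ and $V^*=\max_\pi V^\pi$.

**Linear Function Approximation.** The agent knows a feature map $\phi:\mathcal S\times\mathcal A\to\mathbb R^d$. Each set $X_h=\phi(\mathcal S_h\times\mathcal A)$ is compact. We use the realizability assumption of WFK.

**Assumption 1 (Realizability).** For every policy $\pi$ and level $h$, there is $\theta_h^\pi\in\mathbb R^d$ with $Q_h^\pi(s,a)=\phi(s,a)^\top\theta_h^\pi$ on $\mathcal S_h\times\mathcal A$.

**Rounds of Data Collection.** A query at $(s,a)$ returns an independent sample $(r,s')$ of the reward and next state. A *$K$-round algorithm* submits $K$ lists of queries. Each list may depend on internal randomness and on the answers to earlier lists. The case $K=1$ includes offline learning from any data distribution chosen with knowledge of $\phi$.

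In *evaluation*, the agent is given $\pi$ and must estimate $V^\pi$ within $\varepsilon$. In *optimization*, it must output $\hat\pi$ with $V^{\hat\pi}\ge V^*-\varepsilon$. For either task, $n^*$ is the least $n$ such that, for every feature map, some $K$-round algorithm with at most $n$ queries succeeds with probability $0.9$ on every MDP satisfying Assumption 1.

**Notation.** Let $Z_h=\mathrm{conv}(X_h\cup-X_h)$ and $\|\theta\|_h=\max_{z\in Z_h}|\theta^\top z|$. The Euclidean norm of a vector $x$ is written $|x|$. Let $\phi(s,\pi)=\mathbb E_{a\sim\pi(s)}\phi(s,a)$. Level $H+1$ consists of one terminal state with feature $0$. The notation $\widetilde O$ hides factors polylogarithmic in its argument and in $1/\delta$.

We use three standard facts.

1. A compact subset $U$ of a $D$-dimensional space has a *barycentric spanner*: at most $D$ elements of $U$ whose combinations with coefficients in $[-1,1]$ include all of $U$. (Choose a basis of $\mathrm{span}\,U$ from $U$ with largest absolute determinant, and apply Cramer's rule.)
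2. For any seminorm on $\mathbb R^d$, any subset of a ball of radius $R$ has a $t$-net of size at most $(1+2R/t)^d$.
3. A $\pm1$ random variable with mean $a$ has KL divergence at most $a^2$ from a fair coin.

## 4 The Lower Bound: A Few Rounds are Insufficient

For positive integers $i$ and $q$, let
$$\beta_q(i)=\binom{i+q-1}{q}=\frac{i(i+1)\cdots(i+q-1)}{q!}.$$

**Theorem 4.1.** *Let $m=\lfloor d/2\rfloor$. Fix integers $q\ge1$ and $1\le j\le m$, and suppose that*
$$L=\frac1{q+1}\left(\frac{\beta_q(m)}{\beta_q(j)}\right)^{1/K}>1 .$$
*There are a feature map with $|\phi|\le1$ and a family of MDPs with two actions and deterministic transitions, all satisfying Assumption 1, with the following property. If $\varepsilon\le\frac1{13}\sqrt{j/m}$, then every $K$-round algorithm that solves optimization, or evaluation of any given policy, with probability $0.9$ on each of these MDPs needs at least $\frac1{50}L^{H/(H+q)}$ queries.*

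When $L\le1$, the same bound only says that one query is needed, which is trivially true.

**Remark 1 (The bound in Theorem 1.1).** Take $q=H$ and $j=1$. The function $t\mapsto\log\beta_H(1+t)=\sum_{i=1}^H\log(1+t/i)$ is concave and vanishes at $0$. For $d\ge4$ we have $m-1\ge(d-1)/4$, so $\beta_H(m)\ge B^{1/4}$. Hence $n^*\ge B^{1/(8K)}/(50\sqrt{H+1})$ whenever $\varepsilon\le1/(10\sqrt d)$.

**Remark 2 (Constant accuracy).** Take $q=H$ and $j=\lceil m/2\rceil$, which permits $\varepsilon=1/20$. Then
$$\frac{\beta_H(m)}{\beta_H(j)}=\prod_{i=j}^{m-1}\Big(1+\frac Hi\Big)\ge\Big(1+\frac Hm\Big)^{\lfloor m/2\rfloor}.$$
For $d\geq4$ this gives $n^*\ge 2^{\Omega(\min\{d,H\}/K)}/(50\sqrt{H+1})$. If also $d\le H$, it gives the full exponential term $B^{\Omega(1/K)}$.

### 4.1 Proof of Theorem 4.1

**A Random Chain of Subspaces.** Set $m_K=j$. For $k=K,\dots,1$, let $m_{k-1}$ be the least integer with $\beta_q(m_{k-1})\ge L\beta_q(m_k)$. Since $L>1$, we have $m_{k-1}>m_k$. Since $\beta_q(i+1)/\beta_q(i)\le q+1$, we also have $\beta_q(m_{k-1})\le(q+1)L\beta_q(m_k)$. Multiplying these inequalities gives $\beta_q(m_0)\le\beta_q(m)$, so $m_0\le m$.

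Let $W_0$ be the span of the first $2m_0$ coordinate vectors. Given $W_0,\dots,W_{k-1}$, let $W_k$ be a uniformly random subspace of $W_{k-1}$ of dimension $2m_k$. Let $\Pi_k$ be the orthogonal projection onto $W_k$. Define
$$\kappa=L^{1/(2H+2q)},\qquad \Lambda=\kappa^{2H}=L^{H/(H+q)},\qquad v=|\Pi_Ke_1|,\qquad u=\Pi_Ke_1/v .$$
Draw an independent uniform sign $\sigma$, and put $\theta_h=\sigma\kappa^{1-h}u$.

**State Space and Feature Mapping.** Each $\mathcal S_h$ contains a copy of the unit ball of $\mathbb R^d$. At a state $x$ in this ball, both actions have feature $x$. Level 1 also contains $s_1$, with $\phi(s_1,a_1)=e_1$ and $\phi(s_1,a_2)=e_1/2$. The feature map does not depend on the subspaces or on $\sigma$.

**Transitions and Rewards.** The *depth* of a vector $x$ is the least $k\in[K]$ with $|\Pi_kx|\le1/\kappa$, and is infinite if there is no such $k$. Rewards take values in $\{-1,1\}$. Consider a state-action pair at level $h$ with feature $x$.

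- If $h<H$ and $x$ has finite depth $k$, the next state is $\kappa\Pi_kx$ and the mean reward is $0$.
- If $h<H$ and $x$ has infinite depth, the next state is $0$ and the mean reward is $\theta_h^\top x$.
- If $h=H$, the mean reward is $\theta_H^\top x$.

All next states lie in the unit ball, and all mean rewards lie in $[-1,1]$.

**Verifying Assumption 1.** Since $u\in W_K\subseteq W_k$, we have $\theta_{h+1}^\top(\kappa\Pi_kx)=\theta_h^\top x$. Backward induction gives $Q_h^\pi=\theta_h^\top\phi$ for every policy $\pi$.

**A Successful Algorithm Finds $\sigma$.** The variable $v^2$ has law $\mathrm{Beta}(j,m_0-j)$, which is the law of the $j$-th smallest of $m_0-1$ independent uniform variables on $[0,1]$. Markov's inequality, applied to the number of these below $j/(10m)$, gives
$$\Pr[v^2<j/(10m)]\le0.1 .$$
Outside this event, $\varepsilon<v/4$.

Every policy has value between $\sigma v/2$ and $\sigma v$, so an $\varepsilon$-accurate estimate has sign $\sigma$. The optimal first action is $a_1$ if $\sigma=1$ and $a_2$ if $\sigma=-1$, with a gap of $v/2$. An $\varepsilon$-optimal policy therefore plays it with probability above $1/2$. In either task, the output determines a guess $\hat\sigma\in\{-1,1\}$ with
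$$\Pr[\hat\sigma\ne\sigma]\le0.2. \tag{1}$$

**The Lower Bound.** Suppose the algorithm makes $n\le\Lambda/50$ queries. Call a query in round $k$ *premature* if its feature has depth greater than $k$. Because the subspaces are nested, this is equivalent to $|\Pi_kx|>1/\kappa$.

Consider a modified experiment in which premature queries are answered with next state $0$ and a fair coin. Let $\mathbb P_\sigma$ be the joint law of the subspaces, the algorithm's randomness and the transcript in this experiment. Let $\mathbb P_0$ be the corresponding law when all rewards are fair coins.

Under $\mathbb P_\sigma$, an observed reward can have nonzero mean only at a query of level $H$ that is not premature. If that query is made in round $k$, its mean satisfies
$$|\theta_H^\top x|=\kappa^{1-H}|u^\top\Pi_kx|\le\kappa^{-H}.$$
Given the subspaces, the transitions do not depend on $\sigma$. The chain rule gives $\mathrm{KL}(\mathbb P_\sigma\|\mathbb P_0)\le n/\Lambda$, and Pinsker's inequality gives $\mathrm{TV}(\mathbb P_\sigma,\mathbb P_0)\le0.1$.

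Under $\mathbb P_0$, the answers in the first $k-1$ rounds depend on the chain only through $W_1,\dots,W_{k-1}$. Conditioned on these subspaces and on the queries of round $k$, the subspace $W_k$ is therefore still uniform in $W_{k-1}$. For each such query, $|\Pi_kx|^2$ is $|\Pi_{k-1}x|^2$ times a $\mathrm{Beta}(m_k,m_{k-1}-m_k)$ variable. The $q$-th moment of this variable is $\beta_q(m_k)/\beta_q(m_{k-1})\le1/L$. Hence the query is premature with conditional probability at most $\kappa^{2q}/L=1/\Lambda$.

Let $G$ be the event that no query is premature. Summing over queries gives $\mathbb P_0(G)\ge0.98$. The true and modified experiments coincide on $G$, so
$$\Pr[\hat\sigma\ne\sigma]\ \ge\ \frac12\sum_{\sigma=\pm1}\mathbb P_\sigma(G,\ \hat\sigma\ne\sigma)\ \ge\ \frac12\mathbb P_0(G)-0.1\ \ge\ 0.39 .$$
This contradicts (1). ∎

**Remark 3.** In the instance of WFK, one state per level amplifies the signal, and an agent that can query it solves the problem. Here the amplification takes place on a subspace. An agent that learns this subspace and queries inside it only uncovers the next one.

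## 5 Upper Bounds: $K$ Rounds are Sufficient for a $K$-th Root

We call finite sets $Y_h\subseteq Z_h$ a *$(\Gamma,\kappa)$-design*, where $\kappa\ge1$, if for every $h\in[H]$
$$|Y_h|\le\Gamma\qquad\text{and}\qquad Z_h\subseteq\kappa\cdot\mathrm{conv}(Y_h\cup-Y_h).$$
Interpolating from such a design at every level costs about $\Gamma\kappa^{2H}$ samples. The next theorem takes a root of both factors, and the two roots consume rounds additively.

**Theorem 5.1.** *Suppose the features have a $(\Gamma,\kappa)$-design. Let $K=\ell+J-1$ for positive integers $\ell$ and $J$, and let $\varepsilon,\delta\in(0,1)$. Under Assumption 1, Algorithm 1 uses $K$ rounds and*
$$\widetilde O\!\left(\frac{d^4H^7K^3}{\varepsilon^2}\cdot\Gamma^{1/J}\cdot\kappa^{2\lceil H/\ell\rceil}\right)$$
*queries, and solves evaluation or optimization with probability $1-\delta$. For evaluation, only the $Q$-function of the given policy needs to be linear.*

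**Lemma 5.2.** *Every feature map has a $(B,B^{1/H})$-design.*

*Proof.* The tensors $x^{\otimes H}$ with $x\in X_h$ form a compact subset of a space of dimension $B$. Let $\{y^{\otimes H}:y\in Y_h\}$ be a barycentric spanner of this set. For each $x\in X_h$, there are coefficients $|c_y|\le1$ such that $(\theta^\top x)^H=\sum_yc_y(\theta^\top y)^H$ for all $\theta$. Hence
$$\|\theta\|_h\le B^{1/H}\max_{y\in Y_h}|\theta^\top y|.$$
This inequality between support functions is the required inclusion. ∎

**Remark 4 (The bound in Theorem 1.1).** For $K\le H$, apply Theorem 5.1 to this design with $\ell=\lceil K/2\rceil$ and $J=\lfloor K/2\rfloor+1$. Since $B\le d^H$, we get $\Gamma^{1/J}\kappa^{2\lceil H/\ell\rceil}\le d^2B^{6/K}$. For $K>H$, use only $H$ rounds and note that $B^{6/H}\le d^6$.

**Remark 5 (Exact exponents).** Let $\varepsilon=1/(10\sqrt d)$.

First fix $H$ and $K$, and let $d\to\infty$. John's theorem (see Ball, 1997) gives a $(d^2,\sqrt d)$-design, so $\ell=K$ yields $n^*\le d^{H/K+O(1)}$. Theorem 4.1 with $j=1$ and $q=H^2$ yields $n^*=\Omega_H(d^{H/K-1})$.

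Now fix $d$ and $K$, and let $H\to\infty$. Every convex body in the unit ball is within Hausdorff distance $t$ of a polytope with $O_d(t^{-(d-1)/2})$ vertices (Bronshtein and Ivanov, 1975). Applying this to $Z_h$ in John position and rescaling gives an $(O_d(H^{d/2}),1+1/H)$-design, so $J=K$ yields $n^*\le H^{d/(2K)+O(1)}$. Theorem 4.1 with $j=1$ and $q=\lceil H/d\rceil$ yields $n^*=\Omega_d(H^{d/(2K)-4})$.

### 5.1 Inferring Transitions That Were Not Sampled

Fix a *base policy* $\pi_0$. For evaluation it is the given policy, and for optimization it is arbitrary. Set
$$\tau=\frac{\varepsilon}{4H},\qquad \zeta=\frac{\tau}{4dH\kappa^{\lceil H/\ell\rceil}},\qquad \eta=\frac{\Gamma^{-1/J}}{2K}.$$
For $w\in\mathbb R^d$, define the shrunk advantage
$$g_w(s)=\Big(\max_a w^\top\phi(s,a)-w^\top\phi(s,\pi_0)-2\tau\Big)_+ .$$
Evaluation only uses $w=0$, for which $g_w=0$.

We call $(\theta,\theta',w)$ a *Bellman triple* at level $h$ if $\|\theta'\|_{h+1}\le H$, $\|w\|_{h+1}\le H$, and
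$$\theta^\top\phi(s,a)=\mathbb E\big[r+g_w(s')+\theta'^\top\phi(s',\pi_0)\mid s,a\big]\qquad\text{on }\mathcal S_h\times\mathcal A .$$
A *move* at level $h$ is a triple $(z,z',\rho)$ with $z\in Z_h$, $z'\in Z_{h+1}$ and $\rho:\mathbb R^d\to\mathbb R$. It should be read as a transition from $z$ to $z'$ with reward $\rho(w)$. The move is *$t$-accurate* if every Bellman triple at level $h$ satisfies
$$|\theta^\top z-\rho(w)-\theta'^\top z'|\le t .$$

**Probes.** Every $z\in Z_h$ is the mean of $b\,\phi(s,a)$ under some finitely supported distribution of $(b,s,a)\in\{-1,1\}\times\mathcal S_h\times\mathcal A$. To *probe* $z$, we draw $T$ independent triples from this distribution, query their state-action pairs in one round, and form the move given by
$$z'=\frac1T\sum_{t=1}^Tb_t\,\phi(s_t',\pi_0),\qquad \rho(w)=\frac1T\sum_{t=1}^Tb_t\big(r_t+g_w(s_t')\big).$$
Note that $z'\in Z_{h+1}$ for every outcome of the queries.

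**Lemma 5.3.** *For some $T=O(dH^2\zeta^{-2}\log(H/(\zeta\delta')))$, a probe is $\zeta$-accurate with probability at least $1-\delta'$.*

*Proof.* Fix $\theta'$ and $w$ of seminorm at most $H$. Then $\rho(w)+\theta'^\top z'$ is an average of $T$ independent terms bounded by $4H$ in absolute value. Changing $\theta'$ and $w$ by at most $\zeta/12$ each in $\|\cdot\|_{h+1}$ changes every term, and also the mean, by at most $\zeta/4$.

Apply Hoeffding's inequality with deviation $\zeta/2$ to a net of at most $(1+24H/\zeta)^{2d}$ pairs. With probability $1-\delta'$, the average is then within $\zeta$ of its mean for all $(\theta',w)$. For a Bellman triple, this mean is $\theta^\top z$. ∎

**The Inference Step.** Suppose we are given a finite list of points in $Z_h$, of any length. Draw $N$ entries independently and uniformly, and probe them to obtain moves $(z_i,z_i',\rho_i)$. For $S\subseteq[N]$, define
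$$C_S=\Big\{\sum_{i\in S}\alpha_iz_i\ :\ \alpha\in[-1,1]^S,\ \ \sum_{i\in S}\alpha_iz_i'\in Z_{h+1}\Big\}.$$
Let $S^*$ index a barycentric spanner of the vectors $(z_i,z_i')\in\mathbb R^{2d}$. For every listed point $z\in C_{S^*}$, choose a witness $\alpha$ and assign to $z$ the move $\sum_{i\in S^*}\alpha_i(z_i,z_i',\rho_i)$.

**Lemma 5.4.** *With probability at least $1-(N+1)^{2d}e^{-\eta(N-2d)}$, all but an $\eta$ fraction of the list is assigned a move. If all $N$ probes are $\zeta$-accurate, then every assigned move is $2d\zeta$-accurate.*

*Proof.* The second claim holds because the error of a move is linear in the move and $\|\alpha\|_1\le2d$.

For the first claim, every sampled point $z_i$ belongs to $C_{S^*}$. Indeed, the spanner expresses $(z_i,z_i')$ with coefficients in $[-1,1]$, and $z_i'\in Z_{h+1}$.

Now fix $S\subseteq[N]$ with $|S|\le2d$. The set $C_S$ is determined by the probes indexed by $S$, which are independent of the other draws. The probability that $C_S$ misses more than an $\eta$ fraction of the list, yet contains all the other sampled points, is at most $(1-\eta)^{N-2d}$. A union bound over the at most $(N+1)^{2d}$ choices of $S$ completes the proof. ∎

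The lemma assumes no linearity of the transitions, and an inferred successor $z'$ may be far from the true expected next feature. We only need it to satisfy the Bellman equation and to lie in $Z_{h+1}$.

### 5.2 Proof of Theorem 5.1

Let $N$ be the least integer for which the failure bound in Lemma 5.4 is at most $\delta/(2HK^2)$. Choose $T$ by Lemma 5.3 with $\delta'=\delta/(2HK^2N)$. Write $h^+=\min\{h+\ell,H+1\}$.

---

**Algorithm 1: Simulated Rollouts**

*Data collection.* For each $h\in[H]$ and $y\in Y_h$, launch a token at position $y$ on level $h$. The token is finished when it reaches level $h^+$. In each of the $K$ rounds:

1. Partition the unfinished tokens into *cohorts* according to their launch level and current level.
2. Run the inference step on the list of positions of every cohort, submitting all queries together.
3. A token that is assigned a move $(z,z',\rho)$ records it and advances to position $z'$ on the next level. Every other unfinished token is *delayed* and stays where it is.

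*Backward pass.* Set $w_{H+1}=0$. For $h=H,\dots,1$:

4. For each $y\in Y_h$, let $\rho_h,\dots,\rho_{h^+-1}$ be the reward functions recorded by its token. Write the token's final position as $\sum_{y'\in Y_{h^+}}c_{y'}y'$ with $\|c\|_1\le\kappa$, where the sum is empty if $h^+=H+1$. Set
$$v_h(y)=\sum_{i=h}^{h^+-1}\rho_i(w_{i+1})+\sum_{y'}c_{y'}v_{h^+}(y').$$
5. Let $\hat\theta_h$ minimize $\max_{y\in Y_h}|\theta^\top y-v_h(y)|$ subject to $\|\theta\|_h\le H$.
6. Set $w_h=0$ for evaluation and $w_h=\hat\theta_h$ for optimization.

*Output.* For evaluation, return $\hat\theta_1^\top\phi(s_1,\pi_0)$. For optimization, return the policy $\hat\pi$ that, at $s\in\mathcal S_h$, plays $\hat a(s)\in\arg\max_a\hat\theta_h^\top\phi(s,a)$ if $g_{w_h}(s)>0$ and follows $\pi_0$ otherwise.

---

**Counting Queries.** There are at most $HK^2$ cohorts over all rounds, and each uses $NT$ queries. Here
$$N=\widetilde O\big(dK\Gamma^{1/J}\big),\qquad T=\widetilde O\big(d^3H^6\kappa^{2\lceil H/\ell\rceil}\varepsilon^{-2}\log N\big),$$
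which gives the stated total.

Apply Lemmas 5.3 and 5.4 conditionally on the earlier rounds. With probability $1-\delta$, at most an $\eta$ fraction of every cohort is delayed and every recorded move is $2d\zeta$-accurate. The rest of the proof is deterministic on this event.

**Every Token Finishes.** Fix a launch level, and let $n_j$ be the number of its tokens that are delayed at least $j$ times in total. In any round, the unfinished tokens with exactly $j$ previous delays are on the same level. They form one cohort, of size at most $n_j$. At most $\eta n_j$ tokens therefore receive their $(j+1)$-st delay in that round. Summing over rounds gives $n_{j+1}\le K\eta\,n_j$, and so
$$n_J\le\Gamma(K\eta)^J=2^{-J}<1 .$$
Each token is thus delayed at most $J-1=K-\ell$ times, and it finishes within $K$ rounds.

**Error Propagation.**

**Lemma 5.5.** *Fix $h$. Let $\theta_h,\dots,\theta_H$ satisfy $\|\theta_i\|_i\le H$, and let $\theta_{H+1}=0$. If $(\theta_i,\theta_{i+1},w_{i+1})$ is a Bellman triple at level $i$ for all $h\le i\le H$, then $\|\hat\theta_h-\theta_h\|_h\le\tau$.*

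*Proof.* Let $e_i=\max_{y\in Y_i}|v_i(y)-\theta_i^\top y|$ and $e_{H+1}=0$. Adding the accuracy inequalities along the path of a token launched at level $i\ge h$ gives
$$e_i\le2d\zeta\,(i^+-i)+\kappa\,e_{i^+}.$$
Starting from $h$, this recursion reaches level $H+1$ in at most $\lceil H/\ell\rceil$ steps. Hence $e_h\le2dH\zeta\,\kappa^{\lceil H/\ell\rceil-1}$.

Since $\theta_h$ is feasible in Step 5, we have $|(\hat\theta_h-\theta_h)^\top y|\le2e_h$ on $Y_h$. The design property gives $\|\hat\theta_h-\theta_h\|_h\le2\kappa e_h\le\tau$. ∎

**Evaluation.** Apply Lemma 5.5 with $\theta_i=\theta_i^{\pi_0}$ and $w_i=0$. The output is within $\tau\le\varepsilon$ of $V^{\pi_0}$.

**Optimization.** We construct, backwards from level $H$, a policy $\tilde\pi$ that is used only in the analysis and satisfies
$$V_i^{\tilde\pi}(s)=Q_i^{\tilde\pi}(s,\pi_0)+g_{w_i}(s)\qquad\text{for all }s\in\mathcal S_i. \tag{2}$$
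Suppose $\tilde\pi$ has been defined on the levels $i>h$ and satisfies (2) there. This determines $Q_i^{\tilde\pi}$ for $i\ge h$, and these functions are linear by Assumption 1. By (2), their parameters satisfy the hypothesis of Lemma 5.5. The dependence of $\tilde\pi$ on the data is harmless, because the moves are accurate for all Bellman triples at once. Therefore $\hat\theta_h^\top\phi$ is within $\tau$ of $Q:=Q_h^{\tilde\pi}$ everywhere on level $h$.

Let $A(s)=Q(s,\hat a(s))-Q(s,\pi_0)$. The estimated advantage of $\hat a(s)$ is within $2\tau$ of $A(s)$. Hence $g_{w_h}(s)>0$ implies $g_{w_h}(s)\le A(s)$. At such a state, let $\tilde\pi$ play $\hat a(s)$ with probability $g_{w_h}(s)/A(s)$ and follow $\pi_0$ otherwise. At all other states, let it follow $\pi_0$. Then (2) holds at level $h$.

The same error bound gives $g_{w_h}(s)\ge\max_aQ(s,a)-Q(s,\pi_0)-4\tau$. Combining these facts, at every state
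$$\max_aQ_h^{\tilde\pi}(s,a)-4\tau\ \le\ V_h^{\tilde\pi}(s)\ \le\ Q_h^{\tilde\pi}(s,\hat\pi).$$
By backward induction, the first inequality gives $V^{\tilde\pi}\ge V^*-4H\tau=V^*-\varepsilon$, and the second gives $V^{\hat\pi}\ge V^{\tilde\pi}$. ∎

## 6 Offline Data: Coverage of Order $2H$ is Necessary and Sufficient

We now prove Theorem 1.2. Let $X=-X$ be a compact set spanning $\mathbb R^d$, and let $\mu$ be a distribution on $X$. Write $\|\theta\|=\max_{x\in X}|\theta^\top x|$ and $M=M(\mu)$.

An *$(X,\mu)$-problem* consists of an MDP satisfying Assumption 1 with features in $X$, together with data distributions $\mu_1,\dots,\mu_H$ under each of which $\phi(s,a)$ has law $\mu$. As in WFK, the agent receives $n$ independent transitions from each $\mu_h$.

**Theorem 6.1.** *For both evaluation and optimization, solving all $(X,\mu)$-problems to accuracy $1/2$ with probability $0.9$ requires $n\ge\sqrt M/(4H)$. Conversely, $n=\widetilde O(dH^6M^2/\varepsilon^2)$ suffices for accuracy $\varepsilon\le1$ with probability $1-\delta$.*

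*Proof of the lower bound.* If $M=\infty$, replace it below by an arbitrarily large number. Choose $\theta$ and $x^*\in X$ with $\|\theta\|=\theta^\top x^*=1$ and $\mathbb E_\mu(\theta^\top x)^{2H}\le1/M$. Put $t=M^{-1/(4H)}\le1$, and let $c(x)$ be $\theta^\top x$ clipped to $[-t,t]$.

Each level contains a copy of $X$, on which the data have law $\mu$, and both actions at state $x$ have feature $x$. The initial state is an additional state with features $x^*$ and $-x^*$. Fix $\sigma\in\{-1,1\}$, and let rewards take values in $\{-1,1\}$.

- At level $h<H$, a pair with feature $x$ moves to $\pm x^*$ with probabilities $(1\pm c(x)/t)/2$. Its mean reward is $\sigma t^{h-1}(\theta^\top x-c(x))$.
- At level $H$, the mean reward is $\sigma t^{H-1}\theta^\top x$.

Backward induction gives $Q_h^\pi=\sigma t^{h-1}\theta^\top\phi$ for all $\pi$. The two initial actions have values $\sigma$ and $-\sigma$. Hence optimization, or evaluation of a deterministic policy, identifies $\sigma$.

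At a level $h<H$, the squared mean reward has $\mu$-expectation at most
$$\Pr_\mu[|\theta^\top x|>t]\le t^{-2H}/M=M^{-1/2}.$$
At level $H$, by Jensen's inequality, it is at most $t^{2H-2}M^{-1/H}\le M^{-1/2}$. For each sign, the data therefore have KL divergence at most $nH/\sqrt M$ from the data with fair-coin rewards. By Pinsker's inequality, the two laws are within total variation distance $(2nH/\sqrt M)^{1/2}$ of each other. This distance must be at least $0.8$, which proves the bound. ∎

*Proof of the upper bound.* Let $x_1,\dots,x_n$ be the sampled features at one level. For $\|\theta\|=1$, the variables $(\theta^\top x_i)^{2H}$ lie in $[0,1]$, have mean at least $1/M$, and are $2H$-Lipschitz in $\theta$. Apply the multiplicative Chernoff bound on a $1/(8HM)$-net of the unit sphere. For $n\ge8M(d\log(24HM)+\log(2H/\delta))$, with probability $1-\delta/(2H)$,
$$\frac1n\sum_i(\theta^\top x_i)^{2H}\ge\frac{\|\theta\|^{2H}}{4M}\qquad\text{for all }\theta. \tag{3}$$

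For $x\in X\setminus\{0\}$, let $\theta_x$ minimize $\sum_i(\theta^\top x_i)^{2H}$ subject to $\theta^\top x=1$. Define
$$\lambda_i(x)=\frac{(\theta_x^\top x_i)^{2H-1}}{\sum_k(\theta_x^\top x_k)^{2H}},$$
and set $\lambda(0)=0$. For $H=1$, these are the weights of ordinary least squares. The first-order optimality condition gives $\sum_i\lambda_i(x)x_i=x$. Hölder's inequality, (3) and $\|\theta_x\|\ge1$ give
$$\|\lambda(x)\|_1\le\Big(\frac1n\sum_i(\theta_x^\top x_i)^{2H}\Big)^{-1/(2H)}\le(4M)^{1/(2H)} .$$

Starting from $\hat V_{H+1}=0$, set
$$\hat Q_h(s,a)=\sum_i\lambda_i(\phi(s,a))\big(r_i+\hat V_{h+1}(s_i')\big).$$
Let $\hat V_h(s)$ be $\hat Q_h(s,\pi)$ for evaluation and $\max_a\hat Q_h(s,a)$ for optimization. Let $Q$ and $V$ be the corresponding true value functions.

The noise terms $\xi_i=r_i+V_{h+1}(s_i')-Q_h(s_i,a_i)$ are bounded by $2H$. Given the sampled pairs, they are independent and centered. Apply Hoeffding's inequality on a $1/(2Hn)$-net of the unit sphere, using $(\theta^\top x_i)^{4H-2}\le(\theta^\top x_i)^{2H}$. For some $\iota=O(d\log(Hn/\delta))$, with probability $1-\delta/(2H)$, every $\|\theta\|=1$ satisfies
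$$\Big|\sum_i(\theta^\top x_i)^{2H-1}\xi_i\Big|\le2H+2H\Big(2\iota\Big(1+\sum_i(\theta^\top x_i)^{2H}\Big)\Big)^{1/2}.$$
Take $\theta=\theta_x/\|\theta_x\|$. By (3), the sum on the right is at least $n/(4M)\ge1$. It follows that $|\sum_i\lambda_i(x)\xi_i|\le12H\sqrt{M\iota/n}$ for all $x\in X$.

The weights reproduce the linear function $Q_h$ exactly. Hence $e_h=\|\hat Q_h-Q_h\|_\infty$ satisfies
$$e_h\le(4M)^{1/(2H)}e_{h+1}+12H\sqrt{M\iota/n}.$$
After a union bound over levels, $e_h\le24H^2M\sqrt{\iota/n}$ for all $h$. The greedy policy loses at most $2H\max_he_h$, which completes the proof. ∎

**Corollary 6.2.** *Suppose that, for some $\mu$, all $(X,\mu)$-problems can be solved to accuracy $1/2$ with $n_0$ samples per level. For every feature map with $X_h=X$ at all levels, evaluation and optimization can then be solved in $K$ rounds with $\widetilde O(\mathrm{poly}(d,H)\,n_0^{12/K}/\varepsilon^2)$ queries.*

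*Proof.* Theorem 6.1 gives $M\le16H^2n_0^2$. A sample satisfying (3) is an $(\widetilde O(dM),(4M)^{1/(2H)})$-design. For $K\le H$, apply Theorem 5.1 with $\ell=\lceil K/2\rceil$, using $\lceil H/\ell\rceil\le2H/\ell$. For $K>H$, Remark 4 already gives a polynomial bound. ∎

**Remark 6 (Examples).** Adding the negatives of the features does not change $M$.

- For one-hot features, $M=1/\min_x\mu(x)$.
- For the features and data of WFK, $M\ge2(d/2)^H$.
- Consider trigonometric polynomials of degree at most $D$ in each of $k$ variables, under the uniform distribution. Applying $\|g\|_\infty^2\le(2DH+1)^k\|g\|_2^2$ to $g=f^H$ gives $M\le dH^k$. Offline RL is then sample-efficient for fixed $k$, with no condition on the transitions.
- Suppose $\mu$ is isotropic and sub-Gaussian, meaning $(\mathbb E|\theta^\top x|^p)^{1/p}\le C\sqrt p\,|\theta|$ for all $p\ge1$. Some feature has length at least $\sqrt d$, so $M\ge(d/(2C^2H))^H$. For $d\ge4C^2H$, every such distribution is exponentially hard.

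## 7 Conclusion

Under linear realizability, the cost of offline RL is governed by a moment of order $2H$. Collecting the data in $K$ rounds takes a $K$-th root of this cost, and no algorithm does better in the worst case, up to constants in the exponent and polynomial factors. The exponential barrier of WFK therefore persists until the number of rounds is nearly $\min\{d,H\}$.

Two questions remain open. The first is whether the running time can also be reduced to $B^{O(1/K)}$, given suitable oracles for the feature set. The second is the exact tradeoff at constant accuracy when $d\gg H$, where our bounds differ by a factor of order $\log(d/H)$ in the exponent.
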